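\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Max}{Max}

\begin{document}
\title[A parameter-free accelerated decentralized method]
{A parameter-free accelerated decentralized method for strongly convex sums of nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralized gradient methods are usually tuned with constants that no single agent can observe. We consider the minimization of $f=\frac1m\sum_{i=1}^m f_i$ over a doubly stochastic network. The total cost $f$ is $\mu$-strongly convex, while the local costs $f_i$ are only $L$-smooth and $\ell$-weakly convex on an explicit ball around the minimizer. We construct a deterministic algorithm that is given none of $L,\mu,\ell,m$ and no information on the network, and in which the agents take only weighted averages and maxima over their neighbors. It reaches accuracy $\ep$ in $O(\Gamma\log(1/\ep))$ rounds, where
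$$
\Gamma=\tau\sqrt{L/\mu}\,\log(2+\ell/\mu),
$$
after a start-up time that is independent of $\ep$ and exceeds $\Gamma$ only by logarithmic factors. Here $\tau$ is of order $(1-\beta)^{-1/2}$ for a fixed symmetric matrix with spectral gap $1-\beta$, and $\tau$ is the mixing time for directed or time-varying networks. For $\ell=O(\mu)$ the leading term matches the lower bounds for methods that know all the constants. We also show that, for any $\ell>0$, no linear method with fixed coefficients and one gradient per iteration solves all such problems on all networks.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In estimation, control and learning over networks, $m$ agents often have to solve
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^d}~f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where agent $i$ has access to the differentiable function $f_i$ alone and talks only to its neighbors. The basic method is the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO},
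\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)).
\end{equation}
Choi--Kim \cite{CK} studied \eqref{dgd} when $f$ is $\mu$-strongly convex and the $f_i$ are $L$-smooth but possibly nonconvex. For $\alpha(t)=a/(t+w)$ they obtained the rate $O(1/t)$ under conditions that include
\begin{equation}\label{ck}
a>\frac2\eta,\qquad \frac aw\le\frac{\eta(1-\beta)}{L(\eta+L)},\qquad\text{where }\eta=\frac{\mu L}{\mu+L}
\end{equation}
and $1-\beta$ is the spectral gap of the matrix $(w_{ij})$. They also showed that the second threshold is nearly sharp for the stability of constant stepsizes; see \cite{C} for a refinement. No such dependence on $\mu$ and on the gap appears for convex local costs \cite{YLY,LSY}. An agent cannot check \eqref{ck}, since neither $\mu$ nor $\beta$ is determined by its own data. We therefore ask how fast \eqref{prob} can be solved when none of these constants is known.

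With the constants known, much more than $O(1/t)$ is possible. Put $\kappa=L/\mu$. For strongly convex local costs, Scaman et al.\ \cite{SBBLM} proved that $\Omega(\sqrt{\kappa/(1-\beta)}\log(1/\ep))$ communication rounds are needed in the worst case, and Kovalev--Salim--Richt\'arik \cite{KSR} attained this bound with gradients of the $f_i$. On time-varying networks with mixing time $\chi$ the optimal order is $\chi\sqrt\kappa\log(1/\ep)$ \cite{KGRG,LL}. For nonconvex local costs on a fixed network, linear convergence was proved in \cite{SSD}, and Ye--Luo--Zhou--Zhang \cite{YLZZ} reached the bound of \cite{SBBLM} up to a factor $\log\kappa$.

Methods that need no constants are more recent. Kuruzov--Scutari--Gasnikov \cite{KSG,KSG2} and Chen--Kuruzov--Scutari \cite{CKS} obtained linear convergence on a fixed graph when every local cost is strongly convex. Ghaderyan--Werner make the same assumption for adaptive gradient tracking, and leave open the case where only $f$ is strongly convex \cite[Remark 12]{GW}. See also \cite{LCMH} for sublinear rates in the stochastic nonconvex case, and \cite{LDSL} for adaptive coupling gains in continuous time. To our knowledge, none of these methods has an accelerated rate.

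In this work we show that, in the setting of \cite{CK}, the accelerated rate is attainable with no knowledge of the constants, at a price that is only additive (Theorem \ref{main}). The network may be directed and time-varying. Global smoothness, without which DGD can diverge \cite{HZZS}, is not needed. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}\hline
 & Local costs & Must know & Network & Rounds as $\ep\to0$\\ \hline
\cite{CK} & NC & $L,\mu,\beta$ & fixed & $O(1/\ep)$\\ \hline
\cite{KSR} & SC & $L,\mu,\beta$ & symmetric & $O\big(\sqrt{\frac{\kappa}{1-\beta}}\log\frac1\ep\big)$\\ \hline
\cite{KGRG,LL} & SC & $L,\mu,\chi$ & varying & $O\big(\chi\sqrt\kappa\log\frac1\ep\big)$\\ \hline
\cite{YLZZ} & NC & $L,\mu,\beta$ & symmetric & $O\big(\sqrt{\frac{\kappa}{1-\beta}}\log(2\kappa)\log\frac1\ep\big)$\\ \hline
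\cite{KSG,KSG2,CKS} & SC & nothing & symmetric & linear, not accelerated\\ \hline
This work & NC & nothing & symmetric & $O\big(\sqrt{\frac{\kappa}{1-\beta}}\log(2+\frac\ell\mu)\log\frac1\ep\big)$\\ \hline
This work & NC & nothing & varying & $O\big(\chi\sqrt\kappa\log(2+\frac\ell\mu)\log\frac1\ep\big)$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{SC means that each $f_i$ is strongly convex, and NC that only $f$ has to be. `Symmetric' means a fixed symmetric matrix. One may always take $\ell=L$, and $\ell=0$ for convex local costs.}\label{tab}
\end{table}

The proof has two parts. The first is an analysis of accelerated gradient tracking with repeated mixing, for correct parameters. Schemes of this type are due to \cite{QL,YLZZ,LL}. As in \cite{QL,LL} we view the averaged gradient as an inexact oracle \cite{DGN}, and as in \cite{LL} we control the tracking error by a Bregman term. Lemma \ref{model} extends this argument to nonconvex local costs.

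The second part is a selection scheme that finds good parameters while the computation runs (Theorem \ref{select}). Restarts over a logarithmic grid of guesses, and parallel copies that share their progress, are standard in centralized optimization \cite{RA,RG}. The idea of paying for a search additively appears in \cite{H}, and the agreement on parameters through minima over neighbors in \cite{KSG,KSG2}. Sharing the rounds among all guesses would divide the rate by the size of the grid. Our scheme instead keeps the exponent of the best guess exactly, although the agents can never be sure that a message has reached the whole network.

Section \ref{sec2} contains the assumptions, the algorithm and the main results. In Section \ref{sec3} we derive sequential estimates for the accelerated iteration. Section \ref{sec4} gives its boundedness and its rate, and shows that no fixed choice of coefficients serves all networks. The main theorems are proved in Section \ref{sec5}, and a lemma on mixing in Appendix \ref{app}.

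We use the following notation. A matrix $\bv\in\mathbb{R}^{m\times d}$ has rows $v_i$ and average row $\bar v$. We write $\tilde\bv=\bv-\one\bar v$ and $|\bv|=(\frac1m\sum_i\|v_i\|^2)^{1/2}$. The matrix $\nabla F(\bv)$ has rows $\nabla f_i(v_i)$. We set $\Pi=\frac1m\one\one^T$, and $\|\cdot\|$ is the Euclidean or the spectral norm. The letter $C$ denotes absolute constants.

\section{Preliminaries and Main Results}\label{sec2}

\begin{ass}\label{a1}
The total cost $f$ is $\mu$-strongly convex on $\mathbb{R}^d$ for some $\mu>0$.
\end{ass}

Let $x_*$ be its minimizer and let $B(s)$ be the closed ball of radius $s$ around $x_*$. The agents start at the origin, and we put $R_0=\max_i\|\nabla f_i(0)\|$.

\begin{ass}\label{a2}
There are constants $0\le\ell\le L$ such that, on $\Omega=B(1+24\sqrt m R_0/\mu)$, each $\nabla f_i$ is $L$-Lipschitz and each $f_i+\frac\ell2\|\cdot\|^2$ is convex.
\end{ass}

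This holds for some $L$, with $\ell=L$, whenever the gradients are locally Lipschitz. Let $v_0=(1,0,\dots,0)$. Since $\|x_*\|\le R_0/\mu$, the points $0$ and $v_0$ lie in $\Omega$. Also $\|\nabla f(v_0)-\nabla f(0)\|\ge\mu$. Hence
\begin{equation}\label{L0}
L_0:=\max_i\|\nabla f_i(v_0)-\nabla f_i(0)\|\in[\mu,L].
\end{equation}

\begin{ass}\label{a3}
The mixing matrices $W(t)=(w_{ij}(t))$ are nonnegative and doubly stochastic, and there is an integer $\chi\ge1$ such that
$$
\|W(t+\chi-1)\cdots W(t)-\Pi\|\le\tfrac12\qquad\text{for all }t\ge0.
$$
\end{ass}

For a fixed matrix with $\beta=\|W-\Pi\|<1$, as in \cite{CK}, one can take $\chi=\lceil1/(1-\beta)\rceil$. We define
$$
\tau=\begin{cases}\big\lceil\sqrt{2/(1-\beta)}\,\big\rceil&\text{if $W(t)\equiv W$ is symmetric},\\ \chi&\text{otherwise}.\end{cases}
$$

All agents run the same deterministic program and share the round counter $t$. They have no identifiers. In round $t$, agent $i$ evaluates at most one gradient and then sends one vector or one number $v_i$. In an \emph{averaging round} it obtains $\sum_j w_{ij}(t)v_j$. In a \emph{maximum round} it obtains the largest among $v_i$ and the $v_j$ with $w_{ij}(t)>0$, where vectors are ordered lexicographically. A \emph{flood} is a sequence of maximum rounds in which each agent passes on the value it last obtained. The flood is \emph{exact} if every agent ends with the maximum over the whole network.

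A \emph{mixing operator} $P$ with parameters $h,q\in\mathbb N$ repeats $q$ times a block of $h$ averaging rounds. There are two types of block. The plain block multiplies its input by the next $h$ mixing matrices. The Chebyshev block (cf.\ \cite{SBBLM}) sets $\zeta=\cosh(2/h)$, computes
$$
\bv^0=\bv,\qquad \bv^1=\zeta W\bv^0,\qquad \bv^{s+1}=2\zeta W\bv^s-\bv^{s-1},
$$
where $W$ is the matrix of the current round, and returns $\bv^h/\cosh2$.

\begin{lem}\label{mix}
Suppose that Assumption \ref{a3} holds.
\begin{enumerate}
\item Every mixing operator preserves the average row.
\item Let $h\ge\tau$. Use Chebyshev blocks if $W(t)\equiv W$ is symmetric, and plain blocks otherwise. Then $|\widetilde{P\bv}|\le2^{-q}|\tilde\bv|$ for all $\bv$.
\item Every flood of at least $\Delta:=\tau\lceil\log_2(2m)\rceil$ rounds is exact.
\end{enumerate}
\end{lem}

\subsection{The algorithm}
A \emph{state} is a pair $(x,\by)\in\mathbb{R}^d\times\mathbb{R}^{m\times d}$ with $\sum_iy_i=0$. Its \emph{residual} is
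$$
R(x,\by)=\max_i\|\nabla f_i(x)-y_i\|.
$$
The residual involves no unknown constant, and it certifies accuracy because
\begin{equation}\label{cert}
\mu\|x-x_*\|\le\|\nabla f(x)\|\le R(x,\by).
\end{equation}

A \emph{routine} is a procedure which gets $x_i$, $y_i$, a positive estimate of $L_0$ and a number $n$ at each agent, uses $n$ averaging rounds, and returns $x_i'$ and $y_i'$. We require that $\sum_iy_i'=\sum_iy_i$ whenever all agents run the same routine with the same $n$, whatever their other inputs are. For given costs and a given network, a routine \emph{has rate $(A,r)$}, with $A\ge1$ and $r>0$, if the following holds. When it is started at any round, with the exact $L_0$, from any state with $R(x,\by)\le R_0$, its output satisfies
\begin{equation}\label{rate}
\max_iR(x_i',\by')\le Ae^{-rn}R(x,\by)\qquad\text{for every }n.
\end{equation}

The \emph{accelerated routine} has parameters $\hat L\ge\hat\mu>0$ and a mixing operator $P$. With $\theta=\frac12\sqrt{\hat\mu/\hat L}$, it starts from $\bx_0=\bu_0=\bx$ and $\by_0=\by$, and iterates
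\begin{equation}\label{agt}
\begin{aligned}
\bs_k&=P\big(\nabla F(\bu_k)-\by_k\big),&\qquad \by_{k+1}&=\nabla F(\bu_k)-\bs_k,\\
\bx_{k+1}&=\bu_k-\frac1{2\hat L}\bs_k,& \bu_{k+1}&=P\Big(\bx_{k+1}+\frac{1-\theta}{1+\theta}(\bx_{k+1}-\bx_k)\Big).
\end{aligned}
\end{equation}
An iteration takes $2hq$ rounds. The routine returns $(\bu_k,\by_{k+1})$, where $k$ is the last iteration completed within $n$ rounds, or its input if there is none. It preserves $\sum_iy_i$ by Lemma \ref{mix}(1).

For $j\ge1$ let $\nu_j=\lceil\log_2(8j)\rceil\ge3$. The \emph{standard list} $\mathcal M_j$ consists, in a fixed order, of the accelerated routines with either type of block in which
\begin{equation}\label{list}
\hat L/L_0\le4^j,\qquad L_0/\hat\mu\le4^j,\qquad h\le2^j,\qquad q\le2^{\nu_j},
\end{equation}
and all four of these numbers belong to $\{1,2,4,8,\dots\}$. Its size is
$$
N_j=2(2j+1)^2(j+1)(\nu_j+1).
$$

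Besides $x_i$ and $y_i$, each agent keeps a log $\sigma_i$ of its decisions, encoded injectively as an integer.

\begin{alg}\label{algo}
Set $x_i=y_i=0$ and $\sigma_i=(1)$. Perform the following stages for $j=1,2,\dots$. In stage $j$, the symbol $\Max$ denotes the value that agent $i$ obtains from a flood of $2^j$ rounds.

\emph{Setup.}
\begin{enumerate}
\item[(S1)] With six floods, compute in turn
\begin{gather*}
R_0\leftarrow\Max\|\nabla f_i(0)\|,\qquad L_0\leftarrow\Max\|\nabla f_i(v_0)-\nabla f_i(0)\|,\qquad x_i\leftarrow\Max x_i,\\
R\leftarrow\Max\|\nabla f_i(x_i)-y_i\|,\qquad \sigma^+\leftarrow\Max\sigma_i,\qquad\sigma^-\leftarrow-\Max(-\sigma_i).
\end{gather*}
If the value found for $L_0$ is zero, replace it by $1$.
\item[(S2)] If $\sigma^+\ne\sigma^-$ or $R>R_0$, \emph{reset}: put $x_i=y_i=0$, $R=R_0$ and $\sigma_i=(j)$.
\item[(S3)] Give the score $0$ to every routine in $\mathcal M_j$.
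\end{enumerate}

\emph{Epochs.} Repeat the following $\nu_jN_j$ times.
\begin{enumerate}
\item[(E1)] Run the first routine of least score from $(x_i,y_i)$ for $\nu_j2^j$ rounds, and let $(x_i',y_i')$ be its output.
\item[(E2)] Compute $x_i'\leftarrow\Max x_i'$, and then $R'\leftarrow\Max\|\nabla f_i(x_i')-y_i'\|$.
\item[(E3)] Replace the score of this routine by $R'/R$, or by $0$ if $R=0$. If $R'<R$, \emph{accept}: replace $(x_i,y_i,R)$ by $(x_i',y_i',R')$. Append to $\sigma_i$ the index of the routine and whether its output was accepted.
\end{enumerate}
\end{alg}

The timetable of floods and averaging rounds is the same for all agents, even if their decisions differ. Stage $j$ lasts
\begin{equation}\label{length}
\lambda_j=\big(6+\nu_jN_j(\nu_j+2)\big)2^j
\end{equation}
rounds. We denote by $x_i(t)$ the value of $x_i$ after $t$ rounds. At that time an agent stores a bounded number of vectors, a number of scores that is polylogarithmic in $t$, and a log of polylogarithmic length.

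\subsection{Main result}
We set
$$
\kappa=\frac L\mu,\qquad \Gamma=\tau\sqrt\kappa\,\log\Big(2+\frac\ell\mu\Big),\qquad \Lambda=\Gamma\log(2m\kappa).
$$

\begin{thm}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and run Algorithm \ref{algo} with the standard lists. There is an absolute constant $C$ such that, for all $t\ge C\Lambda\log^4(2+\Lambda)$, all agents hold the same point and
$$
\|x_i(t)-x_*\|\le\frac{R_0}\mu\exp\Big(-\frac t{C\Gamma}\Big).
$$
In particular, the error is at most $\ep R_0/\mu$ after
\begin{equation}\label{complexity}
O\Big(\Gamma\log\frac1\ep+\Lambda\log^4(2+\Lambda)\Big)
\end{equation}
rounds, for every $\ep\in(0,1)$ and in every dimension $d$.
\end{thm}

If $\ell=O(\mu)$, and in particular if the local costs are convex, the first term of \eqref{complexity} is $O(\sqrt{\kappa/(1-\beta)}\log(1/\ep))$ on fixed symmetric networks and $O(\chi\sqrt\kappa\log(1/\ep))$ in general. These are the worst-case lower bounds of \cite{SBBLM,KGRG} for black-box first-order methods in high dimension. Those bounds hold even if every $f_i$ is $\mu$-strongly convex and all constants are known.

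Theorem \ref{main} follows from a statement about arbitrary routines, which shows that the selection loses nothing in the exponent.

\begin{thm}\label{select}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. Run Algorithm \ref{algo} with any lists of routines $\mathcal M_1\subset\mathcal M_2\subset\cdots$ whose sizes satisfy $1\le N_j\le N_{j+1}\le8N_j$. Suppose that some routine in $\mathcal M_{j_0}$ has rate $(A,r)$, where
$$
2^{j_0}\ge\max\{\Delta,\ r^{-1}\log A\}.
$$
Then for $t\ge2\lambda_{j_0}$ all agents hold the same point and
\begin{equation}\label{sel1}
\|x_i(t)-x_*\|\le\frac{R_0}\mu e^{-rt/384}.
\end{equation}
Moreover,
\begin{equation}\label{sel2}
\limsup_{t\to\infty}\|x_i(t)-x_*\|^{1/t}\le e^{-r}.
\end{equation}
\end{thm}

Here $r$ is the rate on the given costs and the given network, which may be better than a worst-case bound. The other routines in the lists are allowed to diverge.

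\begin{rem}
Let the $f_i$ be $L$-smooth on $\mathbb{R}^d$ and put $\by_*=\nabla F(\one x_*)$. A routine with a primal--dual estimate of the usual form
$$
L|\bx'-\one x_*|+|\by'-\by_*|\le A'e^{-rn}\big(L\|x-x_*\|+|\by-\by_*|\big),\qquad A'\ge1,
$$
has rate $(3\sqrt m\kappa A',r)$. Indeed, the bracket is at most $(1+2\kappa)R(x,\by)$ by \eqref{cert}, and $R(x_i',\by')$ is at most $\sqrt m$ times the left side. So any such method can be added to the lists, and its exponent is inherited.
\end{rem}

\begin{rem}\label{limits}
Theorem \ref{main} has three limitations. It does not decide whether the factor $\log(2+\ell/\mu)$ is needed when $\ell\gg\mu$. It counts rounds, each with at most one gradient evaluation, whereas the tuned methods of \cite{KSR,KGRG,LL,YLZZ} also have a gradient count independent of the network. Finally, $L$ is the smoothness constant of the local costs, as in \cite{CK}, while the bound of \cite{YLZZ} improves when $f$ is much smoother than the $f_i$.
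\end{rem}

\section{Sequential Estimates}\label{sec3}

In this section and in Theorem \ref{bound} we study \eqref{agt} under Assumptions \ref{a1}--\ref{a3}, started from a state $(x,\by)$. We suppose that $\hat L\ge L$ and $\mu/2\le\hat\mu\le\mu$, and that each use of $P$ satisfies $|\widetilde{P\bv}|\le\rho|\tilde\bv|$. We put
$$
K=4\sqrt m R_0/\hat\mu,\qquad Q=1+\ell/\hat\mu,
$$
so that $B(3K)\subset\Omega$. The costs are $\hat L$-smooth on $\Omega$ and $f$ is $\hat\mu$-strongly convex. Hence, in the three lemmas below and in the proof of Theorem \ref{bound}, we simply write $L,\mu$ for $\hat L,\hat\mu$.

Since $\bar y_k=0$, the average $g_k:=\bar s_k$ is the average row of $\nabla F(\bu_k)$. Let $e_k=|\tilde\bu_k|$, and define
$$
\psi_k(w)=\frac1m\sum_{i=1}^m\big[f_i(u_{k,i})+\langle\nabla f_i(u_{k,i}),w-u_{k,i}\rangle\big]-2QLe_k^2,\qquad H_k=f-\psi_k.
$$
The function $\psi_k$ is affine with gradient $g_k$. The next lemma shows that it lies below $f$ on $\Omega$, although the individual tangent planes need not lie below the $f_i$.

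\begin{lem}\label{model}
Suppose that the rows of $\bu_k$ lie in $B(K)$. Then
\begin{equation}\label{m1}
\frac\mu4\|w-\bar u_k\|^2\le H_k(w)\le\frac L2\|w-\bar u_k\|^2+3QLe_k^2\qquad\text{for }w\in\Omega,
\end{equation}
and
\begin{equation}\label{m2}
|\nabla F(\one w)-\nabla F(\bu_k)|^2\le24\,QL\,H_k(w)\qquad\text{for }w\in B(K).
\end{equation}
\end{lem}

\begin{proof}
We omit the index $k$. Let
$$
D_i(w)=f_i(w)-f_i(u_i)-\langle\nabla f_i(u_i),w-u_i\rangle,\qquad D=\frac1m\sum_iD_i.
$$
Then $H=D+2QLe^2$, and $D$ is $\mu$-strongly convex because $D-f$ is affine. Put $a=\|w-\bar u\|$. Since $|\one w-\bu|^2=a^2+e^2$, Assumption \ref{a2} gives
\begin{equation}\label{m3}
-\frac\ell2(a^2+e^2)\le D(w)\le\frac L2(a^2+e^2)\qquad\text{for }w\in\Omega.
\end{equation}
This proves the upper bound in \eqref{m1}. For the lower bound let $s=1/(2Q)$. Strong convexity, together with \eqref{m3} at $\bar u$ and at $\bar u+s(w-\bar u)$, yields
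\begin{align*}
sD(w)&\ge D\big(\bar u+s(w-\bar u)\big)-(1-s)D(\bar u)+\frac\mu2s(1-s)a^2\\
&\ge\frac s2\big(\mu-s(\mu+\ell)\big)a^2-Le^2.
\end{align*}
As $s(\mu+\ell)=\mu/2$, we get $D(w)\ge\frac\mu4a^2-2QLe^2$, which is the claim.

Now let $w\in B(K)$. The function $\phi_i=D_i+\frac\ell2\|\cdot-u_i\|^2$ is nonnegative and $2L$-smooth on $\Omega$, and $\nabla\phi_i(u_i)=0$. The point $w-\nabla\phi_i(w)/(2L)$ is therefore within $\|w-u_i\|\le2K$ of $w$, and so it lies in $\Omega$. The descent inequality at this point gives $\|\nabla\phi_i(w)\|^2\le4L\phi_i(w)$. Hence
$$
\|\nabla D_i(w)\|^2\le2\|\nabla\phi_i(w)\|^2+2\ell^2\|w-u_i\|^2\le8LD_i(w)+6L\ell\|w-u_i\|^2.
$$
We average over $i$ and use $6L\ell\le16QL^2$ and $a^2\le4H(w)/\mu$. This gives
$$
|\nabla F(\one w)-\nabla F(\bu)|^2\le8LH(w)+6L\ell a^2\le\Big(8+24\frac\ell\mu\Big)LH(w),
$$
and \eqref{m2} follows.
\end{proof}

We next estimate the averaged iterates. Define
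$$
z_k=\bar u_k+\frac{\bar u_k-\bar x_k}\theta,\qquad V_k=f(\bar x_k)-f(x_*)+\frac\mu4\|z_k-x_*\|^2.
$$
Note that $\theta\le\frac12$ and $\theta^2=\mu/(4L)$, and that $\bar u_k=(\bar x_k+\theta z_k)/(1+\theta)$.

\begin{lem}\label{mean}
Suppose that $\bar x_k$ and the rows of $\bu_k$ lie in $B(K)$. Then
\begin{equation}\label{lyap}
V_{k+1}\le(1-\theta)V_k-\frac12H_k(\bar x_k)-\frac1{8L}\|g_k\|^2+3QLe_k^2.
\end{equation}
\end{lem}

\begin{proof}
Averaging \eqref{agt} gives $\bar x_{k+1}=\bar u_k-g_k/(2L)$ and
$$
z_{k+1}=\bar x_k+\frac{\bar x_{k+1}-\bar x_k}\theta=b-\frac{2\theta}\mu g_k,\qquad\text{where }b=(1-\theta)z_k+\theta\bar u_k.
$$
Since $\nabla f(x_*)=0$, we have
\begin{equation}\label{gk}
\|g_k\|\le L|\bu_k-\one x_*|\le LK,
\end{equation}
so $\bar x_{k+1}\in\Omega$. The upper bound in \eqref{m1} then gives
\begin{equation}\label{l1}
f(\bar x_{k+1})=\psi_k(\bar x_{k+1})+H_k(\bar x_{k+1})\le\psi_k(\bar u_k)-\frac3{8L}\|g_k\|^2+3QLe_k^2.
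\end{equation}
By convexity of the squared norm and the lower bound in \eqref{m1} at $x_*$,
\begin{equation}\label{l2}
\begin{split}
\frac\mu4\|z_{k+1}-x_*\|^2&=\frac\mu4\|b-x_*\|^2-\theta\langle g_k,b-x_*\rangle+\frac1{4L}\|g_k\|^2\\
&\le(1-\theta)\frac\mu4\|z_k-x_*\|^2+\theta H_k(x_*)-\theta\langle g_k,b-x_*\rangle+\frac1{4L}\|g_k\|^2.
\end{split}
\end{equation}
We have $\theta(b-x_*)=(1-\theta)(\bar u_k-\bar x_k)+\theta(\bar u_k-x_*)$. As $\psi_k=f-H_k$ is affine with gradient $g_k$, it follows that
$$
\psi_k(\bar u_k)-\theta\langle g_k,b-x_*\rangle=(1-\theta)\big(f(\bar x_k)-H_k(\bar x_k)\big)+\theta\big(f(x_*)-H_k(x_*)\big).
$$
Add \eqref{l1} and \eqref{l2} and insert this identity. Since $H_k(\bar x_k)\ge0$ and $1-\theta\ge\frac12$, we obtain \eqref{lyap}.
\end{proof}

The consensus error is measured by $c_k=e_k+|\tilde\bs_k|/(2L)$, with $c_{-1}=0$. It is driven by the same two quantities that appear with a negative sign in \eqref{lyap}.

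\begin{lem}\label{cons}
For all $k\ge0$ we have
\begin{equation}\label{c1}
e_{k+1}\le\rho(2c_k+c_{k-1}).
\end{equation}
If $\bar x_{k+1}$ and the rows of $\bu_k$ and $\bu_{k+1}$ lie in $B(K)$, then
\begin{equation}\label{c2}
c_{k+1}^2\le4\rho^2\Big(9c_k^2+c_{k-1}^2+\frac{6Q}LH_{k+1}(\bar x_{k+1})+\frac{\|g_k\|^2}{16L^2}\Big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{agt} and $\tilde\bx_0=0$ we have $|\tilde\bx_k|\le c_{k-1}$ for all $k\ge0$. The update of $\bu_{k+1}$ then gives \eqref{c1}. Next,
$$
\bs_{k+1}=P\big(\bs_k+\nabla F(\bu_{k+1})-\nabla F(\bu_k)\big).
$$
We compare both gradients with $\nabla F(\one\bar x_{k+1})$. By \eqref{m2} and the bound $|\one\bar x_{k+1}-\bu_k|\le e_k+\|g_k\|/(2L)$,
$$
|\nabla F(\bu_{k+1})-\nabla F(\bu_k)|\le\sqrt{24QLH_{k+1}(\bar x_{k+1})}+Le_k+\tfrac12\|g_k\|.
$$
Together with \eqref{c1} this yields
$$
c_{k+1}\le\rho\Big(3c_k+c_{k-1}+\sqrt{6QH_{k+1}(\bar x_{k+1})/L}+\frac{\|g_k\|}{4L}\Big),
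$$
and \eqref{c2} follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Uniform boundedness and the rate of the accelerated routine}\label{sec4}

The estimates of Section \ref{sec3} hold only while the iterates stay in $B(K)$. We prove this bound and the rate in a single induction.

\begin{thm}\label{bound}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $\hat L\ge L$, $\mu/2\le\hat\mu\le\mu$ and $\hat\kappa=\hat L/\hat\mu$. Let $P$ be as in Lemma \ref{mix}(2), with
$$
\rho:=2^{-q}\le\frac1{24(1+\ell/\hat\mu)}.
$$
Then the accelerated routine has rate $(A,r)$ with
$$
A=16\sqrt m\,\hat\kappa,\qquad r=\frac1{8hq\sqrt{\hat\kappa}}.
$$
\end{thm}

\begin{proof}
Let $R\le R_0$ be the residual of the initial state, and put $\delta_k=(1-\theta)^{k/2}R/\mu$. We claim that
\begin{equation}\label{ind}
V_k\le2\mu\delta_k^2\quad\text{and}\quad e_k\le\delta_k\qquad\text{for all }k\ge0.
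\end{equation}
These two bounds imply $\|\bar x_k-x_*\|\le2\delta_k$ and $\|z_k-x_*\|\le3\delta_k$, and hence
\begin{equation}\label{uk}
|\bu_k-\one x_*|\le4\delta_k.
\end{equation}
In particular, they place $\bar x_k$ and the rows of $\bu_k$ in $B(K)$.

For $k=0$ we have $e_0=0$ and $z_0=x$. Strong convexity and \eqref{cert} give $V_0\le\frac34R^2/\mu$. We also note that $c_0\le\rho R/(2L)$.

Suppose that \eqref{ind} holds for all $k\le N$. Then \eqref{lyap} is valid for $k\le N$ and \eqref{c2} for $k\le N-1$. Put $\pi_k=(1-\theta)^{-k}$, so that $\pi_{k+1}\le2\pi_k$, and let
$$
S=\sum_{k=0}^N\pi_kc_k^2,\qquad G=\sum_{k=0}^N\pi_k\Big(\frac12H_k(\bar x_k)+\frac{\|g_k\|^2}{8L}\Big).
$$
Multiplying \eqref{c2} by $\pi_{k+1}$ and summing, we find
$$
S\le c_0^2+88\rho^2S+48\rho^2QG/L.
$$
Since $\rho\le1/(24Q)$, we have $88\rho^2\le\frac12$, and therefore
\begin{equation}\label{SG}
6QLS\le12QLc_0^2+576\rho^2Q^2G\le\frac{R^2}{4\mu}+G.
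\end{equation}
Multiplying \eqref{lyap} by $\pi_k$ and summing, we find $\pi_NV_{N+1}\le V_0-G+3QLS$. With \eqref{SG} this gives
$$
\pi_NV_{N+1}+3QLS\le\frac{R^2}\mu.
$$
Thus $V_{N+1}\le\mu\delta_N^2\le2\mu\delta_{N+1}^2$, and $c_k\le\delta_k$ for $k\le N$. By \eqref{c1} we get $e_{N+1}\le5\rho\delta_{N+1}\le\delta_{N+1}$. This proves \eqref{ind}, and it shows that $c_k\le\delta_k$ for all $k$.

By \eqref{gk} and \eqref{uk} we have $|\bs_k|\le\|g_k\|+2Lc_k\le6L\delta_k$. For any two agents $i$ and $i'$,
$$
\|\nabla f_i(u_{k,i'})-y_{k+1,i}\|\le L\|u_{k,i'}-u_{k,i}\|+\|s_{k,i}\|\le\sqrt m\,(2Le_k+|\bs_k|)\le8\sqrt m\,L\delta_k.
$$
If $n\ge2hq$, the last completed iteration has $k\ge n/(2hq)-2$, and so
$$
(1-\theta)^{k/2}\le2e^{-\theta n/(4hq)}=2e^{-rn}.
$$
This gives \eqref{rate}. If $n<2hq$, the input is returned, and \eqref{rate} holds because $Ae^{-rn}\ge16e^{-1/4}>1$.
\end{proof}

\subsection{No fixed coefficients serve all networks}\label{sec4-1}
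Theorem \ref{bound} requires $h\ge\tau$, so it depends on the network, as \eqref{ck} does. For strongly convex local costs such a dependence can be avoided \cite{LSY}. We now show that under Assumptions \ref{a1} and \ref{a2} it cannot be avoided within a large class of methods. The example is the two-agent example of \cite{CK} with linear terms added.

Let $d=1$, and consider a method of the form
\begin{equation}\label{lti}
\Xi(t+1)=\sum_{k=0}^{k_0}W^k\big(\Xi(t)A_k+\nabla F(\bx(t))\,b_k\big),\qquad \bx(t)=\sum_{k=0}^{k_0}W^k\,\Xi(t)\,d_k,
\end{equation}
with $\Xi(0)=0$. Here $\Xi(t)\in\mathbb{R}^{m\times n}$, and the coefficients $A_k\in\mathbb{R}^{n\times n}$, $b_k\in\mathbb{R}^{1\times n}$ and $d_k\in\mathbb{R}^{n\times1}$ do not depend on the network. They may depend on $L$, $\mu$ and $\ell$. The memory $n$ and the number $k_0$ are arbitrary. Gradient tracking, the method of \cite{LSY}, and \eqref{agt} with fixed parameters all have this form.

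\begin{prop}\label{imposs}
Let $\mu,\ell>0$. Suppose that, for one agent with the cost $\frac\mu2x^2-x$, the method \eqref{lti} converges to the minimizer $1/\mu$. Let
$$
f_1(x)=\frac{2\mu+\ell}2x^2-x,\qquad f_2(x)=-\frac\ell2x^2-x,\qquad W=\begin{pmatrix}1-\gamma&\gamma\\ \gamma&1-\gamma\end{pmatrix},
$$
so that the total cost is again $\frac\mu2x^2-x$. Then $\bx(t)$ is unbounded for all sufficiently small $\gamma>0$.
\end{prop}

\begin{proof}
For one agent, write the transfer function as
$$
\Big(\sum_kb_k\Big)\Big(zI-\sum_kA_k\Big)^{-1}\Big(\sum_kd_k\Big)=\frac{p_1(z)}{p_0(z)},
$$
where $p_0$ and $p_1$ are coprime, $p_0$ is monic and $\deg p_1<\deg p_0$. Here $p_1\ne0$, since otherwise $x(t)\equiv0$. For the cost $\frac a2x^2-x$, the transform $X_a(z)=\sum_tx(t)z^{-t}$ is the rational function
$$
X_a(z)=-\frac{z\,p_1(z)}{(z-1)\big(p_0(z)-ap_1(z)\big)}.
$$
By hypothesis, $X_\mu$ has no pole in $|z|>1$, and $(z-1)X_\mu(z)\to1/\mu$ as $z\downarrow1$. Hence the monic polynomial $p_0-\mu p_1$, which is coprime to $p_1$, has no root in $[1,\infty)$ and is positive at $1$. The value of the limit now forces $p_0(1)=0$, and so $p_1(1)<0$. The monic polynomial $p_0+\ell p_1$ is thus negative at $1$, and it has a root $z_0>1$. This root is a pole of $X_{-\ell}$, of some order $s$.

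For two agents, the transform $X(z,\gamma)$ of $x_2(t)$ is a ratio of polynomials in $(z,\gamma)$ whose denominator is monic in $z$. At $\gamma=0$ the agents decouple and $X(z,0)=X_{-\ell}(z)$. Take a small circle around $z_0$ that lies in $|z|>1$ and avoids the zeros of the denominator at $\gamma=0$. The integral of $(z-z_0)^{s-1}X(z,\gamma)$ over this circle is nonzero at $\gamma=0$, and by continuity it is nonzero for small $\gamma$. So $X(\cdot,\gamma)$ has a pole in $|z|>1$, which is impossible for a bounded sequence.
\end{proof}

\section{Convergence Analysis}\label{sec5}

In the early stages the floods may be too short. The agents may then run different routines, and the identity $\sum_iy_i=0$, on which \eqref{cert} rests, may be lost. We first show that the algorithm recovers from this.

\begin{lem}\label{agree}
Suppose that Assumptions \ref{a1} and \ref{a3} hold and that $2^{j_0}\ge\Delta$. From the end of the setup of stage $j_0$ on, all agents hold the same point $x$, the same log and the same scores, and they know the exact values of $R_0$ and $L_0$. Moreover $(x,\by)$ is a state, the variable $R$ equals its residual, and $R$ is nonincreasing and at most $R_0$.
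\end{lem}

\begin{proof}
Suppose that all logs are equal at the start of some stage. Then all agents set $y_i=0$ for the last time, by initialization or by a reset, in the same stage. In every epoch since then they ran the same routine, and either all accepted or all rejected. Routines preserve $\sum_iy_i$, so $\sum_iy_i=0$.

By Lemma \ref{mix}(3), all floods in the stages $j\ge j_0$ are exact. After (S1) in stage $j_0$ the agents therefore hold a common point and exact values of all the maxima. The exact value of $L_0$ is at least $\mu>0$. All agents make the same decision in (S2). If they reset, they hold the state $(0,0)$, whose residual is $R_0$, and their logs agree. If they do not, then their logs agree, so $(x,\by)$ is a state, and its residual is $R\le R_0$.

In each later epoch the agents choose the same routine, so $\sum_iy_i'=0$. Step (E2) gives them a common point $x'$, which is one of the outputs $x_i'$, and the exact residual of $(x',\by')$. They make the same decision in (E3), which cannot increase $R$. Later setups leave $x$, $\by$, $R$ and the logs unchanged.
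\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
Since $3\le\nu_j\le\nu_{j+1}\le\nu_j+1$, formula \eqref{length} gives
\begin{equation}\label{growth}
2\lambda_j\le\lambda_{j+1}\le32\lambda_j,\qquad \lambda_1+\dots+\lambda_j\le2\lambda_j.
\end{equation}
A time $t\ge2\lambda_{j_0}$ thus belongs to a stage $J>j_0$, and Lemma \ref{agree} applies. By \eqref{cert} it suffices to bound $R$. If $R$ ever vanishes it stays zero, so we assume that $R>0$.

Fix a stage $j\ge j_0$ and put $\gamma_j=e^{-r(\nu_j-1)2^j}<1$. Since $A\le e^{r2^j}$, the routine of rate $(A,r)$ gives $R'/R\le Ae^{-r\nu_j2^j}\le\gamma_j$ each time it is run. Its score is therefore at most $\gamma_j$ throughout the stage.

Call an epoch \emph{good} if $R'\le\gamma_jR$, and \emph{bad} otherwise. After a bad epoch, the routine that was used has a score above $\gamma_j$, so it is not chosen again in this stage. Hence the stage has at most $N_j$ bad epochs. We give each completed good epoch of stage $j$ a credit of $(\nu_j-1)2^j$ rounds. If $T$ is the total credit at time $t$, then
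\begin{equation}\label{credit}
R\le R_0e^{-rT}.
\end{equation}

A complete stage $j\ge j_0$ earns a credit of at least
$$
(\nu_j-1)^2N_j2^j\ge\frac{(\nu_j-1)^2}{\nu_j^2+2\nu_j+6}\,\lambda_j\ge\frac{\lambda_j}6.
$$
At time $t$ the stage $J-1$ is complete, and $t\le2\lambda_J\le64\lambda_{J-1}$ by \eqref{growth}. So $T\ge t/384$, which proves \eqref{sel1}.

For \eqref{sel2} we count the rounds without credit in any initial part of a stage $j\ge j_0$. They consist of the setup, $3\cdot2^j$ rounds in each good epoch, and at most $N_j+1$ bad or unfinished epochs. Their number is at most
$$
\big(6+3\nu_jN_j+(N_j+1)(\nu_j+2)\big)2^j\le9\nu_jN_j2^j\le\frac{9\lambda_j}{\nu_j}.
$$
Therefore
$$
t-T\le2\lambda_{j_0}+9\sum_{j=j_0}^J\frac{\lambda_j}{\nu_j}.
$$
As $\nu_j\to\infty$, the right side is $o(\lambda_J)$ by \eqref{growth}. Also $\lambda_J\le32\lambda_{J-1}\le32t$. Hence $T/t\to1$, and \eqref{sel2} follows from \eqref{credit}.
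\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The standard lists are nested, and
$$
\frac{N_{j+1}}{N_j}\le\frac{25}9\cdot\frac32\cdot\frac54<8.
$$
Put $q_0=\log_2(48(1+\ell/\mu))$. By \eqref{L0} we can choose $\hat L/L_0$, $L_0/\hat\mu$, $h$ and $q$ in $\{1,2,4,8,\dots\}$ such that
$$
L\le\hat L<2L,\qquad \mu/2<\hat\mu\le\mu,\qquad\tau\le h<2\tau,\qquad q_0\le q<2q_0.
$$
We take the type of block as in Lemma \ref{mix}(2). Then $2^{-q}\le1/(24(1+\ell/\hat\mu))$. By Theorem \ref{bound}, this routine has a rate $(A,r)$ with
$$
A\le64\sqrt m\,\kappa,\qquad r^{-1}\le64\,\tau\sqrt\kappa\,q_0\le C\Gamma.
$$
The routine belongs to $\mathcal M_j$ as soon as $j\ge2$ and $2^j\ge\max\{\sqrt\kappa,\tau\}$. Indeed, in that case $4^jL_0\ge L$ and $4^{-j}L_0\le\mu$, and
$$
q_0\le\log_2(96\kappa)\le7+2j\le2^{\nu_j},
$$
so that \eqref{list} holds.

The four numbers $\sqrt\kappa$, $\tau$, $\Delta$ and $r^{-1}\log A$ are all at most $C\Lambda$. Theorem \ref{select} therefore applies with some $j_0$ such that $2^{j_0}\le C\Lambda$. By \eqref{length},
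$$
2\lambda_{j_0}\le Cj_0^3\nu_{j_0}^3\,2^{j_0}\le C\Lambda\log^4(2+\Lambda).
$$
The theorem now follows from \eqref{sel1}.
\end{proof}

\section{Conclusion}

When only the total cost is strongly convex, no method of the form \eqref{lti} converges to the minimizer on every network. Nevertheless the agents need to know neither the network nor the constants of the costs. Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{algo} converges at the accelerated linear rate after an additive start-up time, and the leading term of its round complexity is optimal when $\ell=O(\mu)$. This is a complexity result, with the limitations listed in Remark \ref{limits}. We have not optimized the constants or the logarithmic factors in the start-up time, and we have not tested the algorithm numerically.

\appendix
\section{Proof of Lemma \ref{mix}}\label{app}

(1) Each $W(t)$ preserves the average row, which settles the plain block. In a Chebyshev block we get $\bar v^s=T_s(\zeta)\bar v$, where $T_s$ is the Chebyshev polynomial of degree $s$, and $T_h(\cosh(2/h))=\cosh2$.

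(2) It suffices to show that a block acts as a matrix $M$ with $M\one=\one$, $\one^TM=\one^T$ and $\|M-\Pi\|\le\frac12$. For a plain block this follows from Assumption \ref{a3}, because $\|W(t)\|\le1$ and $W(t)\Pi=\Pi W(t)=\Pi$. For a fixed symmetric $W$, the Chebyshev block is $M=T_h(\zeta W)/\cosh2$. Since $h^2\ge2/(1-\beta)$,
$$
\zeta\beta\le e^{2/h^2}e^{-(1-\beta)}\le1.
$$
So the eigenvalues of $\zeta W$ on $\one^\perp$ lie in $[-1,1]$, where $|T_h|\le1$. Hence $\|M-\Pi\|\le1/\cosh2<\frac12$.

(3) We use the polynomial argument for bounding the diameter of a graph \cite{CFM}. Take the operator in (2) with $h=\tau$ and $q=\lceil\log_2(2m)\rceil$, started at the first round of the flood. Its matrix satisfies $\|P-\Pi\|\le1/(2m)$, so all its entries are positive. This operator uses $\Delta$ rounds. Thus, within these rounds, there is a chain of links with positive weights, ordered in time, from any agent to any other. In a flood an agent's value never decreases, so the largest value travels along these chains and reaches every agent. \qed

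\begin{thebibliography}{99}

\bibitem{CKS} X. Chen, I. Kuruzov, G. Scutari, A line-search-free method for adaptive decentralized optimization, arXiv:2605.00711.

\bibitem{C} W. Choi, A tight bound on the stepsize of the decentralized gradient descent, arXiv:2303.05755.

\bibitem{CK} W. Choi, J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited, arXiv:2203.09079.

\bibitem{CFM} F. R. K. Chung, V. Faber, T. A. Manteuffel, An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian, SIAM J. Discrete Math. 7 (1994).

\bibitem{DGN} O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014).

\bibitem{GW} D. Ghaderyan, S. Werner, AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes, arXiv:2504.15196.

\bibitem{HZZS} M. Hong, S. Zeng, J. Zhang, H. Sun, On the divergence of decentralized non-convex optimization, arXiv:2006.11662.

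\bibitem{H} M. Hutter, The fastest and shortest algorithm for all well-defined problems, Internat. J. Found. Comput. Sci. 13 (2002).

\bibitem{KGRG} D. Kovalev, E. Gasanov, P. Richt\'arik, A. Gasnikov, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, arXiv:2106.04469.

\bibitem{KSR} D. Kovalev, A. Salim, P. Richt\'arik, Optimal and practical algorithms for smooth and strongly convex decentralized optimization, arXiv:2006.11773.

\bibitem{KSG} I. Kuruzov, G. Scutari, A. Gasnikov, Achieving linear convergence with parameter-free algorithms in decentralized optimization, NeurIPS 2024.

\bibitem{KSG2} I. Kuruzov, G. Scutari, A. Gasnikov, Adaptive stepsize selection in decentralized convex optimization, preprint, 2025.

\bibitem{LL} H. Li, Z. Lin, Accelerated gradient tracking over time-varying graphs for decentralized optimization, J. Mach. Learn. Res. 25 (2024).

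\bibitem{LCMH} J. Li, X. Chen, S. Ma, M. Hong, Problem-parameter-free decentralized nonconvex stochastic optimization, arXiv:2402.08821.

\bibitem{LDSL} Z. Li, Z. Ding, J. Sun, Z. Li, Distributed adaptive convex optimization on directed graphs via continuous-time algorithms, IEEE Trans. Automat. Control 63 (2018).

\bibitem{LSY} Z. Li, W. Shi, M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, IEEE Trans. Signal Process. 67 (2019).

\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009).

\bibitem{QL} G. Qu, N. Li, Accelerated distributed Nesterov gradient descent, IEEE Trans. Automat. Control 65 (2020).

\bibitem{RG} J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Found. Comput. Math. 22 (2022).

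\bibitem{RA} V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim. 30 (2020).

\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML 2017.

\bibitem{SSD} Y. Sun, G. Scutari, A. Daneshmand, Distributed optimization based on gradient tracking revisited: enhancing convergence rate via surrogation, SIAM J. Optim. 32 (2022).

\bibitem{YLZZ} H. Ye, L. Luo, Z. Zhou, T. Zhang, Multi-consensus decentralized accelerated gradient descent, J. Mach. Learn. Res. 24 (2023).

\bibitem{YLY} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016).

\end{thebibliography}

\end{document}
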